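\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\HS}{{\rm HS}}
\newcommand{\FP}{{\rm FP}}
\newcommand{\Sep}{\textsc{Separate}}

\begin{document}

\title{Learning Boolean Halfspaces with Unbounded Weights\\ of Bounded Precision from Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact learning of Boolean halfspaces from membership queries alone.
Abasi, Abdi and Bshouty learn halfspaces with weights in $\{0,1,\ldots,t\}$ in
time $n^{O(t)}$. Their bound gives nothing once the weights are as large as $n$.

We show that the size of the weights need not be bounded at all. Halfspaces
whose weights are non-negative floating-point numbers, with mantissa at most $t$
and unrestricted exponents, are learnable in time $n^{O(t)}$. This is optimal up
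to the constant in the exponent. In particular, halfspaces whose weights are
powers of two are learnable in polynomial time.

We then find the complexity for every finite set $W$ of real weights, and for
every set $W$ of rational weights that is closed under multiplication by an
integer $b\ge2$. It is exponential if $W$ has elements of both signs or ratios
arbitrarily close to $1$. Otherwise it is $n^{\Theta(t)}$, where $t$ is the
least integer such that distinct weights differ by a factor of at least $1+1/t$.
\end{abstract}

\section{Introduction}

A {\it Boolean halfspace} is a function $f=[w_1x_1+\cdots+w_nx_n\ge u]$ on
$\{0,1\}^n$, with real {\it weights} $w_i$ and a real {\it threshold} $u$. We
write $\HS(W)$ for the class of halfspaces with all weights in $W$. A
{\it membership query} \cite{A88} asks for the value of the target $f$ at a
chosen point, and the learner has to identify $f$ exactly.

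Abasi, Abdi and Bshouty \cite{AAB14} motivate this with a weighing problem.
There are $n$ objects with unknown weights from a set $W$, and a scale that only
tells whether a load reaches an unknown capacity. They ask how many weighings
are needed. For $W=\{0,1,\ldots,t\}$ they give an algorithm with $n^{O(t)}$
queries. Before that, Abboud et al.\ \cite{AAB99} had proved an upper bound of
$n^{O(t^5)}$, a lower bound of $\Omega(n^t)$, and an exponential lower bound for
$W=\{-1,0,1\}$. See also the survey \cite{B17}.

These algorithms need integer weights, and the largest weight appears in the
exponent. For $W=\{0,1,2,4,\ldots,2^k\}$ the bound is $n^{O(2^k)}$, and for
irrational weights there is no bound. As far as we know, no subexponential
algorithm was known when the weights are arbitrary powers of two. (If the powers
are distinct then $f$ is a monotone read-once formula and \cite{AHK93} applies.
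Repeated weights produce carries, and $f$ need not be read-once.)

We replace the size of the weights by their precision. Write
$w(A)=\sum_{i\in A}w_i$, and let $t$ be a positive integer. A non-negative vector
$w$ has {\it precision} $t$ if all disjoint sets $A,B$ with $w(A)\ne w(B)$ satisfy
$$|w(A)-w(B)|\ \ge\ \frac1t\,\min_{i\in A\cup B}w_i .$$
So two loads either balance, or differ by at least a $1/t$ fraction of the
lightest object in them. The main examples are the vectors over the
floating-point numbers with an integer base $b\ge 2$,
$$\FP_{b,t}=\{c\,b^e\ :\ c\in\{0,1,\ldots,t\},\ e\in\mathbb{Z}\}.$$
Indeed, if $e$ is the least exponent in $A\cup B$, then $w(A)-w(B)$ is a multiple
of $b^e$ and some weight in $A\cup B$ is at most $tb^e$. The same argument works
if the powers of $b$ are replaced by any chain $d_1\mid d_2\mid\cdots$. Our main
result is the following.

\begin{theorem}\label{T1}
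There is a deterministic algorithm that, given $t$, learns every halfspace with a
weight vector of precision $t$ from membership queries in time $n^{O(t)}$. It
returns an equivalent halfspace with integer weights and an equivalent automaton
with $O(tn^2)$ states.
\end{theorem}

The algorithm is told neither the base nor the range of the exponents. The class
contains $\HS(\{0,\ldots,t\})$, so the exponent is optimal up to a constant
factor. The weights returned need not have precision $t$. Finding such weights
takes no further queries, but we claim no time bound for it.

Theorem~\ref{T1} has two immediate consequences. By writing the variables in
binary, halfspaces over $\{0,\ldots,2^\ell-1\}^n$ with weights in $\FP_{2,t}$ are
learnable in time $(n\ell)^{O(t)}$. By dynamic programming on the automaton, a
knapsack problem with hidden weights of precision $t$ can be solved exactly from
a feasibility oracle in time $n^{O(t)}$. For unrestricted hidden weights, even a
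$(1-\epsilon)$-approximation takes $n^{\Omega(1/\epsilon)}$ queries \cite{MCLC24}.

Our second result answers the weighing problem for every finite $W$ and for a
natural family of infinite sets. A set or vector of non-negative numbers is
{\it $t$-lacunary} if any two of its values $\alpha<\beta$ satisfy
$\beta\ge(1+1/t)\alpha$. Let $t(W)$ be the least positive integer $t$ such that
the absolute values of the elements of $W$ form a $t$-lacunary set. Put
$t(W)=\infty$ if there is no such $t$. A subscripted $C$ denotes a constant that
depends only on the subscript. The constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{T2}
Let $|W|\ge2$, where $W$ is either a finite set of reals, or a set of rationals
with $bW\subseteq W$ for some integer $b\ge2$.
\begin{enumerate}
\item If $W$ has a positive and a negative element, or $t(W)=\infty$, then
learning $\HS(W)$ takes $\Omega(2^n/\sqrt n)$ membership queries.
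\item Otherwise, with $t=t(W)$, learning $\HS(W)$ takes at least $\binom nt-1$
membership queries and can be done in time $C_W\,n^{O(t)}$.
\end{enumerate}
\end{theorem}

Thus the exponent is determined, up to a constant factor, by the two weights
whose ratio is closest to $1$. For example, $t(\{1,\sqrt2,10^6\})=3$. For finite
$W$, the exponential cost of negative weights comes entirely from finding one
point with each label.

\begin{theorem}\label{T3}
Let $W$ be any finite set of reals. Given one positive and one negative example,
$\HS(W)$ is learnable from membership queries in time $C_W\,n^{O(t(W))}$.
\end{theorem}

We do not classify all infinite sets, and we show that $t(W)$ cannot do so. The
set $\{0,1,3,5,11,21,\ldots\}$ of the numbers $(2^i-(-1)^i)/3$ is $2$-lacunary
and needs $2^{\Omega(n)}$ queries. We also show that polynomially many queries for
powers of two require $\Omega(n/\log n)$ rounds. The two-round algorithm of
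\cite{AAB14} therefore has no analogue here.

The proofs in \cite{AAB14} apply the pigeonhole principle to partial sums, which
requires small integers. We work instead with queries that consist of $O(t)$
intervals in some order of the variables. If no such query contradicts the
order, then a middle range of the weights is sorted, up to $2t$ exceptions. This
is enough to tell apart two halfspaces with the same weights and well separated
thresholds. We use that test to pick the variables from heaviest to lightest and
to build an automaton, so only one scale has to be resolved at a time.

Several ingredients come from earlier work. Comparing weights through
nonsymmetric pairs, querying near intervals, and the automaton of partial sums
are all in \cite{AAB14}. An unknown order of the variables is also found from
queries in the algorithms for $2$-monotonic functions \cite{BHIK97,MI98}. Their
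cost grows with the number of minterms, which is exponential already for
majority. Naming the states of an automaton by strings that reach them goes back
to \cite{A87}, and branching programs are used for learning halfspaces under the
uniform distribution in \cite{GKM10}. For finite $W$, our last step is the known
method for halfspaces in fixed dimension \cite{H95,ZS97}.

Section~2 proves the combinatorial lemmas and gives the test. Section~3 relates
precision to automata. Section~4 contains the learning algorithms and Section~5
the lower bounds.

\section{Definitions and Preliminary Results}

Let $[n]=\{1,\ldots,n\}$ and $[0]=\emptyset$. We identify an assignment with the
set of its ones, so a halfspace is $[w(X)\ge u]$. We write $X+j$ and $X-j$ for
adding and removing an element. In running times, $n^{O(t)}$ stands for
$(n+2)^{O(t)}$. Weights are non-negative unless we say otherwise. A vector of
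precision $t$ is $t$-lacunary, and every $t$-lacunary $w$ satisfies
\begin{equation}\label{gap}
w_k>w_j\quad\Longrightarrow\quad w_k-w_j\ge \frac{w_k}{t+1}.
\end{equation}

Fix an order of the variables. A {\it segment} of a set $S$ is a possibly empty
set of consecutive elements of $S$. An {\it interval} is a segment of $[n]$. A
{\it run} of $X$ is a maximal nonempty interval contained in $X$. Adding or
removing an element changes the number of runs by at most one. There are
$n^{O(r)}$ sets with at most $r$ runs.

\subsection{Main Lemma}

We start with three ways of simplifying a set while its weight stays in a given
range.

\begin{lemma}\label{moves}
Let $I=[v,v')$ where $v'-v\ge\delta>0$, and let $w(X)\in I$. Each of the following
can be achieved by changing $X$ only inside $S$ and keeping $w(X)\in I$.
\begin{enumerate}
\item If all weights in $S$ are at most $\delta$, then $X\cap S$ can be made an
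initial segment of $S$.
\item If $w$ is non-increasing on $S$ and any two weights in $S$ differ by at
most $\delta$, then $X\cap S$ can be made a segment of $S$.
\item Let $T$ be a positive integer. If $S$ is a disjoint union of sets $S_i$, on
each of which $w$ is a constant $\alpha_i\in(0,T\delta]$, then we can have
$\min(|S_i\cap X|,|S_i\setminus X|)<2T$ for all but at most two $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Start from $X\setminus S$, whose weight is below $v'$. Add the elements of $S$
in order, as long as the weight is below $v$. The weight reaches $v$ because
$w(X\cup S)\ge v$, and a step of size at most $\delta$ cannot jump over $I$.

2. Suppose $X\cap S$ is not a segment of $S$. Let $a$ and $c$ be its first and
last elements, and let $b\in S\setminus X$ lie between them. Then
$$w(X-a+b)\le w(X)\le w(X-c+b),$$
and the outer two numbers differ by $w_a-w_c\le\delta$. So one of them is in $I$.
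Replace $X$ by that set. The distance between the first and last elements of
$X\cap S$ decreases, so the process ends.

3. Call $i$ {\it open} if $|S_i\cap X|\ge2T$ and $|S_i\setminus X|\ge 2T$. Suppose
$1,2,3$ are open and $\alpha_1,\alpha_2\le\alpha_3$. By Dirichlet's approximation
theorem, for $i=1,2$ there are integers $1\le q_i\le2T$ and $0\le p_i\le 2T$ with
$$|q_i\alpha_i-p_i\alpha_3|\le\frac{\alpha_3}{2T}\le\frac\delta2 .$$
Consider adding $d_1=\pm(q_1,0,-p_1)$ or $d_2=\pm(0,q_2,-p_2)$ to the vector of
counts $(|S_i\cap X|)_{i\le3}$. Fix the signs so that $d_1$ changes $w(X)$ by an
amount in $[0,\delta/2]$, and $d_2$ by an amount in $[-\delta/2,0]$. While all
three indices are open, apply $d_1$ if $w(X)<(v+v')/2$ and apply $d_2$ otherwise.
The step is feasible and keeps $w(X)\in I$. Each step changes the first or the
second count, and each of these two counts always moves in the same direction.
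Hence one of the three indices eventually stops being open. Repeat until at most
two indices are open.
\end{proof}

\subsection{Ordering the Variables}\label{order}

Let $F=[w(X)\ge v]$ where $w$ is $t$-lacunary. A set is {\it simple} if it has at
most $4t+4$ runs. A {\it violation} consists of a variable $j$, a later variable
$k$ and a simple set $X$ containing neither, such that $F(X+j)=0$ and $F(X+k)=1$.
An order is {\it stable} for $F$ if it has no violation.

\begin{lemma}\label{stable}
A stable order can be found with membership queries to $F$ in time $n^{O(t)}$.
\end{lemma}

\begin{proof}
A violation proves that $w_k>w_j$. Keep a list of the inequalities proved so far,
and choose an order that puts the heavier variable of each listed pair first.
Search all simple sets for a violation. If there is one, it gives a new
inequality, and we start again. This happens at most $\binom n2$ times.
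\end{proof}

A stable order need not be sorted. To describe it we use some notions that occur
only in the analysis. Number the variables in the given order, assume
$0<v<w([n])$, and put
$$\mu=\max_i w_i,\qquad m=\min\bigl(v,\ w([n])-v\bigr).$$
A variable $j$ is {\it light} if $w_j<m/(t+1)$. A {\it ruler} is a set $A$ with at
most $2t+1$ runs such that $w(A\setminus D)\ge\mu$ whenever $|D|\le2t+2$. Let
$\omega$ be the minimum of $\max_{i\in A}w_i$ over all rulers $A$, and let
$\omega=\mu$ if there is no ruler. A pair $(j,k)$ is {\it measurable} if $j$ is
light, $w_k>w_j$ and $w_k\ge\omega$.

The queries may miss one measurable pair, but they cannot miss $t+1$ disjoint
ones.

\begin{lemma}\label{exchange}
Let $(j_0,k_0),\ldots,(j_t,k_t)$ be disjoint measurable pairs. Put
$J=\{j_0,\ldots,j_t\}$, $K=\{k_0,\ldots,k_t\}$ and $D=J\cup K$. There is a set $Y$
disjoint from $D$ such that $F(Y\cup J)=0$, $F(Y\cup K)=1$, and $Y\cup D'$ is
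simple for every $D'\subseteq D$.
\end{lemma}

\begin{proof}
By (\ref{gap}) we have $w(K)\ge w(J)+\omega$. Also $w(J)<m$, so $y:=v-w(J)$ is
positive. Let $A$ be a ruler that attains $\omega$, or $A=\emptyset$ if there is
none. For $0\le p,q\le n$ define
$$Y_{p,q}=\bigl(([p]\setminus A)\cup([q]\cap A)\bigr)\setminus D .$$
Before $D$ is removed, this set is $[p]\cup(A\cap[q])$ if $p\le q$, and
$[p]\setminus(A\setminus[q])$ otherwise. In both cases it has at most $2t+2$ runs.
Since $|D|=2t+2$, every $Y_{p,q}\cup D'$ is simple.

Take the largest $p$ with $w(Y_{p,0})<y$, and then the largest $q$ with
$w(Y_{p,q})<y$. Let $Y=Y_{p,q}$. Then $F(Y\cup J)=0$. If $w(Y)+\omega\ge y$ then
$w(Y\cup K)\ge v$, as required. There are three cases.

\noindent{\bf Case I.} $q<n$. Then $w(Y)+\omega\ge w(Y_{p,q+1})\ge y$.

\noindent{\bf Case II.} $q=n$ and $p<n$. Then
$w(Y_{p,0})+\mu\ge w(Y_{p+1,0})\ge y$. If $A$ were a ruler we would get
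$w(Y)=w(Y_{p,0})+w(A\setminus D)\ge y$, which is false. So $A=\emptyset$ and
$\omega=\mu$, and again $w(Y)+\omega\ge y$.

\noindent{\bf Case III.} $p=q=n$. Then $w(Y\cup K)=w([n])-w(J)>w([n])-m\ge v$.
\end{proof}

We can now describe a stable order.

\begin{lemma}\label{structure}
Suppose the order is stable for $F$. Let $T\ge t+1$ be an integer and
$\delta=\mu/T$. There are a set $E$ with $|E|\le2t$ and a partition of
$[n]\setminus E$ into three segments $H,M,Z$, in this order, such that
\begin{enumerate}
\item No element of $H$ is light.
\item $w$ is non-increasing on $M$. Every $i\in M$ is light and has
$w_i\ge\omega$ and $w_i>\delta$.
\item At most $3T$ elements of $Z$ have weight greater than $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a measurable pair $(j,k)$ {\it bad} if $j<k$. Suppose there are $t+1$
disjoint bad pairs, and take $Y$ from Lemma~\ref{exchange}. Pass from $Y\cup J$ to
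$Y\cup K$ by replacing one $j_s$ with $k_s$ at a time. At some step $F$ changes
from $0$ to $1$, and this step is a violation. So a maximal family of disjoint
bad pairs has at most $t$ members. Let $E$ be its union. Then $[n]\setminus E$
contains no bad pair.

Let $H$ be the longest initial segment of $[n]\setminus E$ with no light element,
and let $Q$ be the rest of $[n]\setminus E$. Let $M_0=\{k\in Q:w_k\ge\omega\}$,
and take $k\in M_0$. The first element of $Q$ is light and does not form a bad
pair with $k$. So it is at least as heavy as $k$, and $k$ is light. If $j\in Q$
had $j<k$ and $w_j<w_k$, then $j$ would be light and $(j,k)$ would be bad.
Therefore $M_0$ is an initial segment of $Q$, and $w$ is non-increasing on it. Put
$M=\{k\in M_0:w_k>\delta\}$ and $Z=Q\setminus M$. This gives 1 and 2.

The set $Z_0=Q\setminus M_0$ is a segment of $[n]\setminus E$, so it has at most
$2t+1$ runs. All its weights are below $\omega$, so it is not a ruler. Hence
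$w(Z_0\setminus D)<\mu=T\delta$ for some $D$ with $|D|\le2t+2$. At most
$2t+2+T\le3T$ elements of $Z_0$ can therefore be heavier than $\delta$, and no
element of $Z\setminus Z_0$ is.
\end{proof}

\subsection{Halfspaces with the Same Weights}

The next lemma gives the test that is used in all our algorithms.

\begin{lemma}\label{sep}
There is an algorithm \Sep{} with the following properties. It is given integers
$t\ge1$ and $T\ge t+1$, and membership oracles for $F=[w(X)\ge v]$ and
$G=[w(X)\ge v']$, where $w$ is $t$-lacunary and $w,v,v'$ are unknown. It returns
either a set on which $F$ and $G$ differ, or ``none''. If $F\not\equiv G$ and
$|v-v'|\ge\max_iw_i/T$, then it returns a set. It has one implementation that runs
in time $n^{O(T)}$ and one that runs in time $C_T\,n^{O(t)}$.
\end{lemma}

\begin{proof}
The algorithm returns a set only after checking it with both oracles. It first
tries $\emptyset$. It then runs the search below twice, the second time with $F$
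and $G$ exchanged. To prove that it succeeds we may therefore assume that
$F\not\equiv G$, $F(\emptyset)=G(\emptyset)$ and $v'-v\ge\delta:=\mu/T$. The two
functions differ on $X$ exactly when $w(X)\in[v,v')$. Call such an $X$ a
{\it solution}. A solution exists and $\emptyset$ is not one, so $0<v\le w([n])$
and $\delta>0$. Lowering $v$ slightly does not change $F$, so we may assume
$v<w([n])$.

The search starts by finding a stable order for $F$. Let $E,H,M,Z$ be as in
Lemma~\ref{structure}, and let $X$ be an inclusion-minimal solution. We claim that
\begin{equation}\label{heavy}
|H\cap X|\le t+1\qquad\mbox{or}\qquad|H\setminus X|\le t+1 .
\end{equation}
Every element of $H$ weighs at least $m/(t+1)$. If $m=v$, then any $t+1$ elements
of $H\cap X$ already form a solution, and minimality gives the first bound.
Otherwise $w([n]\setminus X)\le w([n])-v=m$, which gives the second. From now on we
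change $X$ only inside $M\cup Z$, so (\ref{heavy}) stays true.

\medskip
\noindent{\bf First implementation.} Query all sets with at most $7T$ runs. We
show that one of them is a solution. Split $M$ into $T$ segments, where the
$i$th consists of the elements with weight in $((i-1)\delta,i\delta]$. Apply
part~2 of Lemma~\ref{moves} to each segment, and part~1 to
$\{i\in Z:w_i\le\delta\}$. The resulting solution is close to a union of at most
$T+2$ intervals: one for $H$, one for each segment of $M$, and one for $Z$. It
differs from that union only on $E$, on at most $t+1$ elements of $H$, and on the
elements of $Z$ heavier than $\delta$. Its number of runs is therefore at most
$$(T+2)+2t+(t+1)+3T\le7T.$$

\medskip
\noindent{\bf Second implementation.} Try all possibilities for $E,H,M,Z$ and for
$X\cap(H\cup E)$. By (\ref{heavy}) there are $n^{O(t)}$ guesses. For each we
perform the following three steps, which we analyze for the correct guess.

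{\it Step 1: split $M$ into pieces of constant weight.} A {\it cut} is a position
between two consecutive elements of $M$, and a {\it drop} is a cut at which the
weight decreases. Mark every cut that has fewer than $t+1$ elements of $M$ on one
side. For any other cut, let $K$ be the $t+1$ elements of $M$ just before it and
$J$ the $t+1$ elements just after it. Mark this cut if $F(Y\cup J)\ne F(Y\cup K)$
for some simple $Y$ disjoint from $J\cup K$.

At a drop, every pair in $J\times K$ is measurable. So every drop is marked, by
Lemma~\ref{exchange}. Conversely, a cut can be marked by the second rule only if
$w$ is not constant on $J\cup K$, and one drop accounts for at most $2t+1$ such
cuts. Distinct weights in $M$ lie in $(\delta,T\delta]$ and differ by at least
$\delta/t$, so there are fewer than $T^2$ drops. Hence at most
$(2t+1)T^2\le2T^3$ cuts are marked. Abandon the guess if more are marked.

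{\it Step 2: choose the solution outside $Z$.} Apply part~3 of Lemma~\ref{moves}
to the pieces into which the marked cuts divide $M$. This leaves $C_T(n+1)^2$
possibilities for the numbers of elements that the solution takes from the
pieces. Try each of them, taking the first elements of each piece and adding the
guessed set $X\cap(H\cup E)$. One of the resulting sets $X_0$ has the property
that $X_0\cup Y^*$ is a solution for some $Y^*\subseteq Z$.

{\it Step 3: complete the solution inside $Z$.} For each $X_0$, run the following
recursive procedure, starting with $U=Z$. Stop if $F(X_0\cup U)=0$. Otherwise
delete elements one at a time to get a minimal $Y\subseteq U$ with
$F(X_0\cup Y)=1$. If $G(X_0\cup Y)=0$, return $X_0\cup Y$. If not, recurse on $U-i$
for every $i\in Y$. Do not recurse if $|Y|>3T$ or if the depth would exceed $3T$.

If $G(X_0\cup Y)=1$, then removing any $i\in Y$ takes the weight from at least
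$v'$ to below $v$, and so $w_i>\delta$. By part~3 of Lemma~\ref{structure}, the two
limits never prevent a recursive call. If moreover $X_0$ is the good set from
Step~2 and $Y^*\subseteq U$, then $Y\not\subseteq Y^*$, because $G(X_0\cup Y^*)=0$.
So some recursive call keeps $Y^*\subseteq U$, and in that call $F(X_0\cup U)=1$.
Following these calls we reach a solution.

For any guess, correct or not, the three steps take time $C_T\,n^{O(t)}$.
\end{proof}

\subsection{Symmetric Variables}

A function $g$ is {\it symmetric} in $j$ and $k$ if $g(X+j)=g(X+k)$ for every $X$
containing neither. This is an equivalence relation on the variables
\cite{AAB14}. To {\it compare} $j$ and $k$ in $g$ means to run \Sep{} on the
functions $g(X+j)$ and $g(X+k)$ of the other variables.

\begin{lemma}\label{compare}
Let $g=[w(X)\ge u]$ where $w$ is $t$-lacunary. If the comparison of $j$ and $k$
returns a set, then $w_j\ne w_k$ and the set shows which weight is larger. If it
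returns ``none'' and $|w_j-w_k|\ge\max_iw_i/T$, then $g$ is symmetric in $j$
and $k$.
\end{lemma}

\begin{proof}
The two functions have the same weights, and their thresholds are $u-w_j$ and
$u-w_k$. Apply Lemma~\ref{sep}.
\end{proof}

\section{Boolean Halfspaces and Automata}

An {\it automaton} here has levels $0,\ldots,n$ and reads the variables in a fixed
order. Level $0$ contains only the initial state. Each state below level $n$ has
one transition to the next level for each value of the next variable. Each state
in level $n$ accepts or rejects, and all states are reachable.

Let $f=[w(X)\ge u]$ and $P\subseteq[n]$. For $A\subseteq P$, the {\it restriction}
$f_A$ is the function
$$f_A(X)=f(A\cup X)=[w(X)\ge u-w(A)],\qquad X\subseteq[n]\setminus P.$$
We call $P$ a {\it top set} if $w_i\ge w_j$ for all $i\in P$ and $j\notin P$. The
first lemma shows that the automaton is small when heavy variables are read
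first, and that \Sep{} can tell its states apart.

\begin{lemma}\label{width}
Let $w$ have precision $T$, let $P$ be a top set, and let $\mu$ be the largest
weight outside $P$, with $\mu=0$ if $P=[n]$. For $A,B\subseteq P$, either
$w(A)=w(B)$ or $|w(A)-w(B)|\ge\mu/T$. There are at most $nT+2$ distinct
restrictions $f_A$.
\end{lemma}

\begin{proof}
For the first claim, apply the definition of precision to $A\setminus B$ and
$B\setminus A$. If $f_A$ is not constant then $u-w(A)\in(0,n\mu]$. By the first
claim, at most $nT$ values of $u-w(A)$ lie in this range.
\end{proof}

The second lemma turns an automaton back into weights.

\begin{lemma}\label{lp}
Given an automaton that computes a halfspace $f$, one can find integer weights and
a threshold for $f$ in polynomial time.
\end{lemma}

\begin{proof}
Use a linear program with unknowns $w_1,\ldots,w_n,u$ and two unknowns $l_q,h_q$
for every state $q$. Require $l_q=h_q=0$ at the initial state. For a transition
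from $q$ to $q'$ on $x_i=\xi$, require $l_{q'}\le l_q+\xi w_i$ and
$h_{q'}\ge h_q+\xi w_i$. Require $l_q\ge u$ at accepting states and $h_q\le u-1$ at
rejecting states.

In any solution, the weight of every path to $q$ lies in $[l_q,h_q]$, so $(w,u)$
represents $f$. A solution exists: scale a representation of $f$ so that the
negative points weigh at most $u-1$, and let $l_q$ and $h_q$ be the least and
greatest weights of a path to $q$. Find a rational solution and clear
denominators.
\end{proof}

\section{The Learning Algorithms}

\subsection{Bounded Precision}

\begin{lemma}\label{learn}
Let $T\ge t+1$, and suppose $f$ has a weight vector that is $t$-lacunary and has
precision $T$. An automaton for $f$ with at most $nT+2$ states in each level can be
found with $poly(n,T)$ calls to \Sep{} and $poly(n,T)$ further time.
\end{lemma}

\begin{proof}
We maintain a set $P$ of variables and a list $\mathcal R$ of subsets of $P$, with
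two invariants.
\begin{enumerate}
\item $P$ is a top set for some weight vector $w$ of $f$ that is $t$-lacunary and
has precision $T$.
\item Every restriction $f_A$, $A\subseteq P$, is equivalent to $f_B$ for exactly
one $B\in\mathcal R$.
\end{enumerate}
The members of $\mathcal R$ are the states of level $|P|$. By Lemma~\ref{width},
$|\mathcal R|\le nT+2$. We start with $P=\emptyset$ and
$\mathcal R=\{\emptyset\}$, and repeat the following two steps $n$ times.

{\it Choosing the next variable.} Compare every two variables outside $P$ in every
$f_B$, $B\in\mathcal R$. Choose a variable $j\notin P$ that is never shown to be
lighter than another. Such a variable exists, since a heaviest variable
$k\notin P$ qualifies.

If $w_j=w_k$ then $P+j$ is a top set. Otherwise $w_k-w_j\ge w_k/T$ by (\ref{gap}),
and every comparison of $j$ and $k$ returned ``none''. By Lemma~\ref{compare}, every
$f_B$ is symmetric in $j$ and $k$. By invariant~2, so is $f$. Exchanging $w_j$ and
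$w_k$ therefore gives another weight vector for $f$. It has the same lacunarity
and precision, and $P+j$ is a top set for it.

{\it Building the next level.} Replace $P$ by $P+j$. Every restriction for the new
$P$ is equivalent to the restriction given by one of the candidates $B$ and $B+j$,
where $B\in\mathcal R$. Run \Sep{} on the restrictions of every two candidates. By
Lemmas~\ref{width} and~\ref{sep}, it returns ``none'' exactly when they are
equivalent. Keep one candidate from each equivalence class as the new
$\mathcal R$. The transitions from $B$ on $x_j=0$ and $x_j=1$ lead to the
representatives of $B$ and $B+j$.

When $P=[n]$, the query $f(B)$ tells whether the state $B$ accepts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
A vector of precision $t$ is $t$-lacunary and has precision $t+1$. Apply
Lemma~\ref{learn} with $T=t+1$ and the first implementation of \Sep{}. Then apply
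Lemma~\ref{lp}.
\end{proof}

\subsection{Other Sets of Weights}

We need the following known result on halfspaces in fixed dimension
\cite{H95,ZS97}. We include a proof because our box may have unequal sides. The
argument about vertices is that of Hayes and Larman \cite{HL83}.

\begin{lemma}\label{box}
Let $n_1,\ldots,n_d\le n$. A halfspace $g$ on $Q=\prod_{i=1}^d\{0,\ldots,n_i\}$ can
be learned from membership queries in time $C_d\,n^{O(1)}$, with a halfspace as
output.
\end{lemma}

\begin{proof}
Maass and Tur\'an \cite{MT94} learn halfspaces on $\{0,\ldots,n\}^d$ in time
$poly(d,\log n)$ by proposing halfspaces and receiving counterexamples. So it is
enough to find, for a given $h=[c\cdot y\ge\theta]$, a point of $Q$ where $h\ne g$,
if there is one.

Partition $\{0,\ldots,n_i\}$ into $O(\log n)$ intervals such that
$|y-z|\le\min(y,n_i-y)$ for any $y,z$ in the same interval. Dyadic intervals
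starting from both ends will do. Their products partition $Q$ into
$O(\log n)^d$ cells, and $2y-z\in Q$ whenever $y$ and $z$ are in the same cell.

Let $y$ be a vertex of the convex hull of $h^{-1}(1)\subseteq Q$. Suppose that
$z\ne y$ is in the same cell and $\theta\le c\cdot z\le c\cdot y$. Then $y$ is the
midpoint of the positive points $z$ and $2y-z$, a contradiction. So $y$ is the
unique minimizer of $c\cdot y$ among the positive points of its cell. In the same
way, a vertex of the hull of $h^{-1}(0)$ is the unique maximizer among the
negative points of its cell.

In each cell, compute such a minimizer and maximizer when they exist, using
Lenstra's polynomial time algorithm for integer programming in fixed dimension
\cite{L83}. Query these points. If $g$ agrees with $h$ on all of them, then
$g\equiv h$ on $Q$ by convexity.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{T2}]
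By complementing all variables if necessary, we may assume that $W$ is
non-negative. Let $t=t(W)$. We use the second implementation of \Sep{}.

Suppose first that $W$ is rational and $bW\subseteq W$. Call two positive weights
equivalent if their ratio is an integer power of $b$. Any $N$ inequivalent weights
can be multiplied by powers of $b$ to give $N$ distinct elements of $W$ in a common
range $[b^e,b^{e+1})$. Then $(1+1/t)^{N-1}<b$, so there are finitely many classes.
Choose a representative of each and multiply $W$ by their common denominator.
Now $W\subseteq\FP_{b,T}$ for some $T\ge t+1$ that depends only on $W$.
Lemmas~\ref{learn} and~\ref{lp} give the result.

Now suppose that $W$ is finite. Choose $T\ge t+1$ such that distinct elements of
$W$ differ by at least $(\max W)/T$. Variables of equal weight are symmetric, so by
Lemma~\ref{compare} we can decide for every pair of variables whether $f$ is
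symmetric in it. This gives the symmetry classes $N_1,\ldots,N_d$, where
$d\le|W|$. The function $f$ is invariant under all permutations that preserve the
classes. Averaging the weight vector over these permutations shows that $f$ is a
halfspace in the $d$ counts $|X\cap N_i|$. Apply Lemma~\ref{box}.
\end{proof}

\subsection{Negative Weights}

\begin{proof}[Proof of Theorem~\ref{T3}]
Scale $W$ so that its nonzero absolute values lie in $[1,R]$. By walking from one
example to the other, find $a$ and $a'$ that differ in one variable and have
$f(a)=0$ and $f(a')=1$. This reveals the sign of that variable's weight. Let $U$ be
the set of variables whose sign is not yet known.

Give the variables $i\in U$ distinct nonzero labels $c_i\in\mathbb F_2^\ell$, where
$2^\ell\le2n$. For $y\in\mathbb F_2^\ell$ let $S_y=\{i\in U:c_i\cdot y=1\}$. Query
$a$ and $a'$ with the variables of $S_y$ flipped, for every $y$. If a value of $f$
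changes, then flipping the variables of $S_y$ one at a time reveals the sign of a
variable in $U$. Remove it from $U$ and start again.

Suppose that no value changes. Flipping $S_y$ adds the same amount $\Delta_y$ to the
weights of $a$ and $a'$. Both weights are within $R$ of the threshold, so
$|\Delta_y|\le R$. For a uniformly random $y$, the events $i\in S_y$ are pairwise
independent and have probability $1/2$. Therefore
$$\frac14\sum_{i\in U}w_i^2={\rm Var}(\Delta_y)\le R^2 ,$$
and at most $k=\lfloor4R^2\rfloor$ variables in $U$ have nonzero weight.

By \cite{NSS95}, one can construct in time $C_k\,n^{O(1)}$ a list of sign vectors on
$U$ that shows every pattern on every set of at most $k$ coordinates. One of them
is correct on all the nonzero weights. For each vector in the list, complement the
variables that are known or guessed to be negative. Then run the algorithm of
Theorem~\ref{T2} for the finite set $\{|\alpha|:\alpha\in W\}$, and discard the run
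if it fails or exceeds its time bound. We obtain halfspaces with at most $2|W|$
distinct weights each, and one of them is equivalent to $f$.

Any two of these halfspaces depend only on at most $4|W|^2$ counts. Lenstra's
algorithm therefore finds a point where they differ, if there is one. A query at
that point eliminates one of the two. When all the remaining halfspaces are
equivalent, return any of them.
\end{proof}

\section{Lower Bounds}

We use the standard adversary argument \cite{A88}. Suppose a class contains $N$
distinct functions, each of which differs from a fixed function $h$ at exactly one
point. Answering according to $h$ eliminates at most one of them per query, so
$N-1$ queries are needed. The next proof extends the lower bounds of \cite{AAB99}
to general $W$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{T2}]
Suppose $\alpha,\beta\in W$ and $\alpha<0<\beta$. For $S\subseteq[n]$, give weight
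$\beta$ to the variables in $S$ and weight $\alpha$ to the others, and take the
threshold $\beta|S|$. This halfspace is $1$ only on $S$. So $2^n-1$ queries are
needed.

Otherwise we may assume that $W$ is non-negative. Suppose $\alpha<\beta$ are in $W$
and $(s-1)\beta\le s\alpha$. For a set $S$ of size $s$, give weight $\alpha$ to the
variables in $S$ and weight $\beta$ to the others, and take the threshold
$u=(s-1)\alpha+\beta$. The set $S$ and all sets of size less than $s$ weigh at most
$s\alpha<u$. Every other set weighs at least $u$. So this halfspace differs from
$[\,|X|\ge s\,]$ only on $S$, and $\binom ns-1$ queries are needed.

Such $\alpha,\beta$ exist for $s=1$, and for every $s\ge2$ such that $W$ is not
$(s-1)$-lacunary. Take $s=t(W)$ if this is finite, and $s=\lfloor n/2\rfloor$
otherwise.
\end{proof}

Next we show that lacunarity alone is not enough for an infinite set, even when
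each element is within $1$ of twice the previous one.

\begin{theorem}
Let $a_i=(2^i-(-1)^i)/3$ and $W=\{a_i:i\ge0\}$. Then $t(W)=2$, and learning
$\HS(W)$ takes at least $2^{\lfloor n/3\rfloor}-1$ membership queries.
\end{theorem}

\begin{proof}
We have $a_{i+1}=2a_i+(-1)^i$ and $a_{i+3}=8a_i+3(-1)^i\ge5a_i$. The least ratio of
distinct positive elements is $5/3$, so $t(W)=2$. Since $0\in W$ we may assume that
$n=3\ell$. Name the variables $x_s,y_s,z_s$ for $s\in[\ell]$.

For $\sigma\in\{0,1\}^\ell$ put $e_s=2\ell+4s+\sigma_s$. Give $x_s$ the weight
$a_{e_s+1}$, and give $y_s$ and $z_s$ the weight $a_{e_s}$. Take the threshold
$\sum_s(2a_{e_s}+1-\sigma_s)$. With $d_s=2x_s+y_s+z_s-2$, the weighted sum minus the
threshold equals
$$\sum_{s=1}^\ell a_{e_s}d_s\ -\ |\{s:x_s=\sigma_s\}| .$$
Here $|d_s|\le2$, $2\sum_{r<s}a_{e_r}\le a_{e_s}/2$ and $\ell<a_{e_1}/2$. So if some
$d_s$ is nonzero, the last nonzero $d_s$ determines the value of the function,
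whatever $\sigma$ is. If all $d_s$ are zero, then every $(x_s,y_s,z_s)$ is $(1,0,0)$
or $(0,1,1)$. Among these points, the function is $1$ only where $x_s\ne\sigma_s$
for all $s$. Thus the $2^\ell$ functions differ from a common function at one point
each, and these points are distinct.
\end{proof}

Finally, the algorithm of Theorem~\ref{T1} has to be highly adaptive.

\begin{theorem}
If a deterministic algorithm learns $\HS(\FP_{2,1})$ in $r$ rounds of at most $N$
membership queries each, then $r(\log_2N+1)\ge\lfloor n/2\rfloor$.
\end{theorem}

\begin{proof}
Let $\ell=\lfloor n/2\rfloor$, and let $(y_s,z_s)$ be the pair $x_{2s-1},x_{2s}$ in
an unknown order. Let $f=1$ when the binary number $y_1z_1\cdots y_\ell z_\ell$ is
greater than $0101\cdots01$. Then $f\in\HS(\FP_{2,1})$. A query {\it passes} pair
$s$ if $(y_s,z_s)=(0,1)$. Its answer is determined by the first pair that it does
not pass.

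The adversary fixes the orders of the pairs one after another. No query passes a
pair in both orders. So each order can be chosen to stop at least half of the
current round's queries that passed all earlier pairs. The adversary can therefore
answer a round after fixing at most $\log_2N+1$ further pairs. If
$r(\log_2N+1)<\ell$, then the last pair is never fixed. Its two orders give
different functions, both consistent with all the answers.
\end{proof}

\end{document}
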